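\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[mathscr]{eucal}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathscr{S}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\err}[1]{\big\|\partial^{\p,\q}k-\widehat{\partial^{\p,\q}k}\big\|_{L^\infty(#1\times #1)}}

\newtheorem*{theorem}{Theorem}

\title{On Kernel Derivative Approximation without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features (RFF) are a standard way to reduce the cost of kernel methods, and they can be differentiated when a task involves derivatives. Szab\'o and Sriperumbudur showed that the uniform error of the resulting kernel derivative approximation decays as $m^{-1/2}$ in the number of features and grows only as the square root of the logarithm of the diameter of the domain. Their proof rests on a chaining theorem for unbounded empirical processes. We give a short, self-contained proof of their finite-sample bound, under the same assumptions and with smaller constants. A Fourier feature is exactly a weighted average of its own random shifts. Thanks to this identity, Jensen's inequality removes the supremum, and two applications of Markov's inequality finish the proof.
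\end{abstract}

\section{INTRODUCTION}

Kernel methods turn optimization over a reproducing kernel Hilbert space into a finite-dimensional problem specified by the kernel values $k(\x_i,\x_j)$ at the samples. In Hermite learning \cite{zhou08}, nonlinear variable selection \cite{rosasco13} and the fitting of infinite-dimensional exponential families \cite{sriperumbudur17}, the loss also depends on derivatives of the unknown function. The finite-dimensional problem is then specified by the \emph{kernel derivatives} $\partial^{\p,\q}k(\x_i,\x_j)$.

On large data sets these matrices are expensive to handle. The random Fourier feature (RFF) method \cite{rahimi07} replaces a shift-invariant kernel by an average of $m$ random cosines, and differentiating this average gives an estimate $\widehat{\partial^{\p,\q}k}$ of $\partial^{\p,\q}k$. Its uniform error over a compact set $\Sc\subset\R^d$ of diameter $|\Sc|$ has been analyzed in several ways.
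\begin{itemize}
\item A union bound over a single net, followed by a Lipschitz estimate, applies to kernel values \cite{rahimi07,sutherland15} and to derivatives \cite[Theorem~5]{sriperumbudur15}. This argument is elementary, but the net must be refined as $m$ grows, which costs a factor $\sqrt{\ln m}$.

\item Sriperumbudur and Szab\'o \cite[Theorems~1 and~4]{sriperumbudur15} reached the rate $\sqrt{\ln|\Sc|/m}$ by McDiarmid's inequality, symmetrization and Dudley's entropy integral. For derivatives, they need the spectral measure to have bounded support.

\item Szab\'o and Sriperumbudur \cite{szabo19} obtained this rate for derivatives with bounded support relaxed to a Bernstein moment condition. They estimate bracketing entropies at all dyadic scales and insert them in a theorem of van de Geer and Lederer \cite[Theorem~8]{vandegeer13}. That theorem is proved using Bernstein--Orlicz norms and chaining along a tree of brackets, with Ossiander's adaptive truncation \cite{ossiander87} at each level.

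\item Chamakh, Gobet and Szab\'o \cite{chamakh20} treated derivatives of any order under a different hypothesis, an $\alpha$-exponential Orlicz condition on the spectral measure. Their route is a general deviation bound for empirical processes indexed by functions of polynomial growth.
\end{itemize}

The \textbf{contribution} of this note is an elementary proof of the main theorem of \cite{szabo19} at full strength. It uses no nets, brackets, symmetrization or chaining, and it quotes no result on suprema. We write the truncated error as the convolution of a second process with a scale mixture of Gaussians. The supremum is then controlled by one exponential integral of that second process.

The individual tools are known. The change of measure in Step~2 below is the PAC-Bayesian argument \cite{mcallester99}, in the form of \cite[Proposition~2.1]{catoni17}. The works closest in method are those of Audibert and Catoni \cite{audibert11}, Oliveira \cite{oliveira13}, Catoni and Giulini \cite{catoni17} and Zhivotovskiy \cite{zhivotovskiy21}, who use Gaussian perturbations of the parameter to bound linear, quadratic and multilinear forms uniformly. Audibert and Bousquet \cite{audibert07} combined PAC-Bayesian bounds with chaining. Controlling a process through an exponential integral goes back to Garsia, Rodemich and Rumsey \cite{garsia70}. Our mixture is the Bessel kernel of order one \cite[Chapter~V]{stein70}, and truncating the envelope is a standard device (see e.g.\ \cite{adamczak08}). What we add is the observation that Fourier features can be deconvolved by this kernel exactly, at the price of just the moment assumed in \cite{szabo19}. We are not aware of an earlier use of it for this problem.

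Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:result} states and discusses the guarantee, and Section~\ref{sec:proofs} proves it.

\section{PROBLEM FORMULATION}\label{sec:problem}

We first fix the notation and then express the error as an empirical process. The setting is that of \cite{szabo19}.

\medskip\noindent\textbf{Notations:} Let $\N=\{0,1,2,\ldots\}$. For $\p\in\N^d$ and $\bo\in\R^d$ we write $|\p|=\sum_j p_j$ and $\bo^{\p}=\prod_j\omega_j^{p_j}$. The symbol $\partial^{\p,\q}k(\x,\y)$ stands for the derivative of order $\p$ in $\x$ and $\q$ in $\y$. A non-empty compact set $\Sc\subset\R^d$ has Euclidean diameter $|\Sc|$ and difference set $\Sc_\Delta=\{\x-\y:\x,\y\in\Sc\}$. The indicator of a set $A$ is $\one_A$. For a probability measure $\Lambda$ on $\R^d$, we put $\Lambda f=\int f\dd\Lambda$. An i.i.d.\ sample $\bo_{1:m}=(\bo_j)_{j=1}^m$ from $\Lambda$ has law $\Lambda^m$, and $\Lambda_m f=\frac1m\sum_{j=1}^m f(\bo_j)$. A subscript on $\E$ names the variables being integrated.

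\medskip
Let $k$ be a continuous, bounded, shift-invariant kernel on $\R^d$, normalized so that $k(\mathbf 0,\mathbf 0)=1$. Bochner's theorem provides a probability measure $\Lambda$ with
\[
k(\x,\y)=\int_{\R^d}\cos\big(\bo^T(\x-\y)\big)\dd\Lambda(\bo).
\]
Replacing $\Lambda$ by $\Lambda_m$ gives the RFF approximation $\langle\varphi(\x),\varphi(\y)\rangle$, with feature map $\varphi(\x)=m^{-1/2}\big(\cos(\bo_j^T\x),\sin(\bo_j^T\x)\big)_{j=1}^m$. For $\p,\q\in\N^d$ and $\z\in\R^d$ define
\[
g_{\z}(\bo)=\bo^{\p}(-\bo)^{\q}\cos\Big(\bo^T\z+\frac{\pi}{2}|\p+\q|\Big).
\]
When $|\bo^{\p+\q}|$ is $\Lambda$-integrable, differentiation under the integral sign gives
\[
\partial^{\p,\q}k(\x,\y)=\Lambda g_{\x-\y},\qquad
\widehat{\partial^{\p,\q}k}(\x,\y):=\langle\partial^{\p}\varphi(\x),\partial^{\q}\varphi(\y)\rangle=\Lambda_m g_{\x-\y}.
\]
The \textbf{goal} is therefore a tail bound for
\begin{equation}\label{eq:error}
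\err{\Sc}=\sup_{\z\in\Sc_\Delta}\big|(\Lambda_m-\Lambda)g_{\z}\big|.
\end{equation}
This supremum is measurable because the process is continuous in $\z$.

\section{MAIN RESULT}\label{sec:result}

The second assertion below is the main theorem of \cite{szabo19}. The first is the sharper form that our argument produces.

\begin{theorem}[Uniform error of RFF kernel derivatives]
Let $k$ and $\Lambda$ be as in Section~\ref{sec:problem}, and let $\p,\q\in\N^d$ be such that
\[
\sigma_{\p,\q}:=\Big(\int|\bo^{\p+\q}|^2\dd\Lambda(\bo)\Big)^{1/2}\in(0,\infty),\qquad
C_{\p,\q}:=\frac{1}{\sigma_{\p,\q}}\Big(\int|\bo^{\p+\q}|^2\|\bo\|_2^2\dd\Lambda(\bo)\Big)^{1/2}<\infty.
\]
Assume that there is a $K\ge1$ with
\begin{equation}\label{eq:bernstein}
\int\frac{|\bo^{\p+\q}|^n}{\sigma_{\p,\q}^{\,n}}\dd\Lambda(\bo)\le\frac{n!}{2}K^{n-2},\qquad n=2,3,\ldots
\end{equation}
Let $\Sc\subset\R^d$ be compact, $m\ge1$ and $t>0$, and put
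\begin{equation}\label{eq:eps}
H=d+\frac d2\ln\Big(1+\frac{|\Sc|^2C_{\p,\q}^2}{d}\Big),\qquad
\varepsilon=5\sqrt{\frac{H+t+1}{m}}+\sqrt{\frac{2t}{m}}+\frac{Kt}{m}.
\end{equation}
Then
\begin{equation}\label{eq:main}
\Lambda^m\Big(\Big\{\bo_{1:m}:\err{\Sc}\ge\sigma_{\p,\q}\,\varepsilon\Big\}\Big)\le2e^{-t}.
\end{equation}
In particular, \eqref{eq:main} holds with $\varepsilon$ replaced by
\[
\varepsilon'=\frac{C_3\sqrt{d\ln(16|\Sc|C_{\p,\q}+4)}}{\sqrt m}+\frac{C_1}{\sqrt m}+\frac{C_2}{m}
+\frac{24\sqrt6}{\sqrt m}\Big[\sqrt t+\frac{L_mt}{2}\Big],
\]
where $L_m=\frac{\sqrt6K}{2\sqrt m}$, $C_1=14\sqrt{6\ln2}+1$, $C_2=36K(\ln2+1)$ and $C_3=7\sqrt6\big(1+\frac{\sqrt\pi}{(\ln2)^{3/2}}\big)$.
\end{theorem}

\noindent\textbf{Remarks.}
\begin{itemize}
\item \textbf{Constants:} The leading constant $C_3\approx69.8$ becomes $5$, the coefficient of $Kt/m$ drops from $36$ to $1$, and the term $C_2/m$ disappears.

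\item \textbf{Growing domains:} Let $\Sc=\Sc_m$ depend on $m$. Keeping $t$ fixed shows that the error is of order $\sqrt{\ln(2+|\Sc_m|)/m}$ in probability. Taking $t=2\ln m$ and applying the Borel--Cantelli lemma recovers the conclusion of \cite{szabo19} that the error tends to zero almost surely if $|\Sc_m|=e^{o(m)}$.

\item \textbf{Role of the Bernstein condition:} Condition \eqref{eq:bernstein} enters only at the end of the proof, to bound one centered scalar average of variance at most $1/m$. If it is dropped, Chebyshev's inequality gives \eqref{eq:main} with $e^{t/2}/\sqrt m$ in place of the last two terms of $\varepsilon$. The rate in probability thus needs only $\sigma_{\p,\q},C_{\p,\q}<\infty$. This last fact also follows from the classical bracketing maximal inequalities \cite[Section~2.14]{vandervaart96}.

\item \textbf{Difficulty:} Jensen's inequality controls local averages of a process, whereas \eqref{eq:error} asks for its point values. For a Fourier feature the two differ only by a factor. Averaging over a Gaussian shift of fixed width $r$ multiplies $g_{\z}(\bo)$ by $e^{-r^2\|\bo\|_2^2/2}$, and the assumptions are too weak to let us divide by this. If the width is itself Gaussian with standard deviation $r$, the factor becomes $(1+r^2\|\bo\|_2^2)^{-1/2}$. Dividing by it multiplies the second moment of the envelope $|\bo^{\p+\q}|$ by $1+r^2C_{\p,\q}^2$, which equals $2$ for $r=1/C_{\p,\q}$. The random width takes over the role of the scales in chaining, and the sum of entropies is replaced by the estimate $\E_\xi\ln(1/|\xi|)\le1$ for a standard normal $\xi$.
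\end{itemize}

\section{PROOFS}\label{sec:proofs}

We prove \eqref{eq:main} and then check that $\varepsilon\le\varepsilon'$.

\medskip\noindent\textbf{Notations:} Abbreviate $\sigma=\sigma_{\p,\q}$ and $C=C_{\p,\q}$. If $C=0$, then $\sigma>0$ forces $\p=\q=\mathbf0$ and $\Lambda=\delta_{\mathbf0}$, so the error vanishes almost surely. Assume therefore that $C>0$, and set
\[
f_{\z}=\frac{g_{\z}}{\sigma},\qquad
F(\bo)=\frac{|\bo^{\p+\q}|}{\sigma},\qquad
w(\bo)=\sqrt{1+\frac{\|\bo\|_2^2}{C^2}},\qquad
\lambda=\frac12\sqrt{\frac{H+t+1}{m}}.
\]
By the definitions of $\sigma$ and $C$,
\begin{equation}\label{eq:envelope}
|f_{\z}|\le F\quad(\z\in\R^d),\qquad \Lambda(F^2)=1,\qquad \Lambda(w^2F^2)=2.
\end{equation}

\noindent The \textbf{proof of the main bound} has three steps.
\begin{enumerate}
\item We truncate once, and write the truncated error as an average over random shifts.
\item Jensen's inequality bounds all of these averages by a single integral.
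\item Markov's inequality controls this integral and the truncation remainder.
\end{enumerate}

\noindent\textbf{Step 1.} Let $A=\{\bo:\lambda w(\bo)F(\bo)\le1\}$ and $R=F\one_{A^c}$. Since $\lambda wF>1$ on $A^c$ and $w\ge1$, we have $R\le\lambda w^2F^2$, hence $\Lambda R\le2\lambda$. So for every $\z$,
\begin{equation}\label{eq:remainder}
\big|(\Lambda_m-\Lambda)(f_{\z}\one_{A^c})\big|\le\Lambda_mR+\Lambda R\le(\Lambda_m-\Lambda)R+4\lambda.
\end{equation}
Let $\xi\sim N(0,1)$ and $\mathbf G\sim N(\mathbf0,\mathbf I_d)$ be independent of each other and of the sample, and put $\bU=\xi\mathbf G/C$. Integrating first in $\mathbf G$ and then in $\xi$,
\[
\E_{\bU}\,e^{i\bo^T\bU}=\E_\xi\,e^{-\xi^2\|\bo\|_2^2/(2C^2)}=\frac{1}{w(\bo)}.
\]
Multiplying by $e^{i(\bo^T\z+\pi|\p+\q|/2)}$ and taking real parts shows that $f_{\z}=\E_{\bU}[wf_{\z+\bU}]$. Consequently,
\begin{equation}\label{eq:identity}
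\lambda m(\Lambda_m-\Lambda)(f_{\z}\one_A)=\E_{\bU}Y(\z+\bU),
\end{equation}
where
\[
Y(\bu):=m(\Lambda_m-\Lambda)h_{\bu},\qquad h_{\bu}:=\lambda wf_{\bu}\one_A\qquad(\bu\in\R^d).
\]
Fubini's theorem applies here because $|h_{\bu}|\le1$.

\medskip\noindent\textbf{Step 2.} Let $\mu$ be the density of $N(\mathbf0,v\mathbf I_d)$ with $v=C^{-2}+|\Sc|^2/d$, and define
\[
W=\int_{\R^d}e^{|Y(\bu)|}\mu(\bu)\dd\bu.
\]
Fix the sample and a point $\z\in\Sc_\Delta$. Given $\xi\ne0$, the vector $\z+\bU$ has law $N(\z,\xi^2C^{-2}\mathbf I_d)$; call its density $\rho$. Jensen's inequality applied to $W=\int e^{|Y|}\frac{\mu}{\rho}\,\rho$ gives
\begin{equation}\label{eq:jensen}
\int|Y|\rho\le\ln W+\int\rho\ln\frac{\rho}{\mu}
=\ln W+\frac d2\ln(vC^2)+d\ln\frac1{|\xi|}+\bigg[\frac{\|\z\|_2^2+d\xi^2C^{-2}}{2v}-\frac d2\bigg],
\end{equation}
where the equality comes from inserting the two Gaussian densities. Now average over $\xi$. The left side becomes $\E_{\bU}|Y(\z+\bU)|$. The bracket has mean at most $0$, because $\|\z\|_2^2+dC^{-2}\le dv$. The density of $|\xi|$ is at most $1$, so $\E_\xi\ln(1/|\xi|)\le\int_0^1\ln(1/s)\dd s=1$. As $d+\frac d2\ln(vC^2)=H$, we obtain
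\[
\E_{\bU}|Y(\z+\bU)|\le\ln W+H.
\]
The right side does not depend on $\z$. Together with \eqref{eq:remainder} and \eqref{eq:identity}, this shows that for \emph{every} sample
\begin{equation}\label{eq:pathwise}
\sup_{\z\in\Sc_\Delta}\big|(\Lambda_m-\Lambda)f_{\z}\big|\le\frac{\ln W+H}{\lambda m}+4\lambda+(\Lambda_m-\Lambda)R.
\end{equation}

\medskip\noindent\textbf{Step 3.} Two scalar random variables remain. For $W$, note that $|h_{\bu}|\le1$ and, by \eqref{eq:envelope}, $\Lambda(h_{\bu}^2)\le2\lambda^2$ for all $\bu\in\R^d$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\Lambda e^{\pm h_{\bu}}\le1\pm\Lambda h_{\bu}+2\lambda^2\le e^{\pm\Lambda h_{\bu}+2\lambda^2}.
\]
By independence, $\E_{\bo_{1:m}}e^{\pm Y(\bu)}\le e^{2m\lambda^2}$. Adding the two signs and integrating against $\mu$ gives $\E_{\bo_{1:m}}W\le2e^{2m\lambda^2}$. By Markov's inequality, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:W}
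\ln W<2m\lambda^2+t+1.
\end{equation}
For $R$ we repeat the usual proof of Bernstein's inequality. Let $\theta=\big(K+\sqrt{m/(2t)}\big)^{-1}$, so that $\theta K<1$ and $\theta/(1-\theta K)=\sqrt{2t/m}$. From $0\le R\le F$ and \eqref{eq:bernstein},
\[
\Lambda e^{\theta R}\le1+\theta\Lambda R+\frac{\theta^2}{2}\sum_{n\ge0}(\theta K)^n
\le\exp\Big(\theta\Lambda R+\theta\sqrt{\tfrac{t}{2m}}\Big).
\]
Independence and Markov's inequality for $e^{\theta m(\Lambda_m-\Lambda)R}$ give, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:R}
(\Lambda_m-\Lambda)R<\sqrt{\frac{t}{2m}}+\frac{t}{\theta m}=\sqrt{\frac{2t}{m}}+\frac{Kt}{m}.
\end{equation}
With probability at least $1-2e^{-t}$ both \eqref{eq:W} and \eqref{eq:R} hold. The right side of \eqref{eq:pathwise} is then strictly less than
\[
\frac{H+t+1}{\lambda m}+6\lambda+\sqrt{\frac{2t}{m}}+\frac{Kt}{m}
=10\lambda+\sqrt{\frac{2t}{m}}+\frac{Kt}{m}=\varepsilon.
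\]
Multiplying by $\sigma$ and using \eqref{eq:error} proves \eqref{eq:main}.\qed

\medskip\noindent The \textbf{proof of the second assertion} is a comparison of constants. We have
\[
H\le d\ln\big(e(1+|\Sc|C)\big)\le d\ln(16|\Sc|C+4).
\]
By the subadditivity of the square root and $5+\sqrt2\le7$,
\[
\varepsilon\le\frac{5\sqrt{d\ln(16|\Sc|C+4)}}{\sqrt m}+\frac{5}{\sqrt m}+\frac{7\sqrt t}{\sqrt m}+\frac{Kt}{m}.
\]
Now $5\le C_3$, $5\le C_1$, $0\le C_2$, $7\le24\sqrt6$ and $\frac{24\sqrt6}{\sqrt m}\cdot\frac{L_mt}{2}=\frac{36Kt}{m}$. Hence $\varepsilon\le\varepsilon'$.\qed

\begin{thebibliography}{99}\small

\bibitem{adamczak08}
R.~Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electronic Journal of Probability}, 13:1000--1034, 2008.

\bibitem{audibert07}
J.-Y.~Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{Journal of Machine Learning Research}, 8:863--889, 2007.

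\bibitem{audibert11}
J.-Y.~Audibert and O.~Catoni. Robust linear least squares regression. \emph{Annals of Statistics}, 39(5):2766--2794, 2011.

\bibitem{catoni17}
O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

\bibitem{chamakh20}
L.~Chamakh, E.~Gobet, and Z.~Szab\'o. Orlicz random Fourier features. \emph{Journal of Machine Learning Research}, 21(145):1--37, 2020.

\bibitem{garsia70}
A.~M.~Garsia, E.~Rodemich, and H.~Rumsey, Jr. A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana University Mathematics Journal}, 20:565--578, 1970.

\bibitem{mcallester99}
D.~A.~McAllester. PAC-Bayesian model averaging. In \emph{COLT}, 1999.

\bibitem{oliveira13}
R.~I.~Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

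\bibitem{ossiander87}
M.~Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability}, 15(3):897--919, 1987.

\bibitem{rahimi07}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem{rosasco13}
L.~Rosasco, S.~Villa, S.~Mosci, M.~Santoro, and A.~Verri. Nonparametric sparsity and regularization. \emph{Journal of Machine Learning Research}, 14:1665--1714, 2013.

\bibitem{sriperumbudur17}
B.~K.~Sriperumbudur, K.~Fukumizu, A.~Gretton, A.~Hyv\"arinen, and R.~Kumar. Density estimation in infinite dimensional exponential families. \emph{Journal of Machine Learning Research}, 18(57):1--59, 2017.

\bibitem{sriperumbudur15}
B.~K.~Sriperumbudur and Z.~Szab\'o. Optimal rates for random Fourier features. In \emph{NIPS}, 2015. arXiv:1506.02155.

\bibitem{stein70}
E.~M.~Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

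\bibitem{sutherland15}
D.~J.~Sutherland and J.~Schneider. On the error of random Fourier features. In \emph{UAI}, 2015. arXiv:1506.02785.

\bibitem{szabo19}
Z.~Szab\'o and B.~K.~Sriperumbudur. On kernel derivative approximation with random Fourier features. In \emph{AISTATS}, 2019. arXiv:1810.05207.

\bibitem{vandegeer13}
S.~van de Geer and J.~Lederer. The Bernstein--Orlicz norm and deviation inequalities. \emph{Probability Theory and Related Fields}, 157:225--250, 2013. arXiv:1111.2450.

\bibitem{vandervaart96}
A.~W.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{zhivotovskiy21}
N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

\bibitem{zhou08}
D.-X.~Zhou. Derivative reproducing properties for kernel methods in learning theory. \emph{Journal of Computational and Applied Mathematics}, 220:456--463, 2008.

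\end{thebibliography}
\end{document}
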